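# The Cost of Consistent and Conservative Identification of Right-Unique Simple Grammars from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshinaka showed that right-unique simple grammars are identifiable from positive data with update time $O(k^4n^{k+9})$, where $k$ is the number of letters and $n$ is the total length of the data. We determine how far this can be improved by learners which, like his, are consistent and conservative and conjecture only right-unique simple grammars. An update reduces in polynomial time to one integer program with $k$ variables, so it can be done in time $k^{O(k)}n^{O(1)}$. Conversely, every such learner solves bounded integer programs with $k-2$ variables and unary coefficients. Thus the two problems have the same complexity, up to polynomial factors and a shift of two in the parameter. Our algorithm finds a minimal grammar without comparing grammars. In contrast, deciding that a given grammar is not minimal is W[1]-hard with parameter $k$.

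## 1 Introduction

Yokomori [9] gave an algorithm which identifies very simple grammars from positive data, and Yoshinaka [10] extended it to *right-unique simple grammars (RSGs)*. The algorithm of [10] enumerates all ways of assigning arities to the $k$ letters, builds a grammar for each, and selects a minimal one by inclusion tests. An update takes $O(k^4n^{k+9})$ steps on data of total length $n$. For very simple grammars, Yoshinaka [11] later gave an efficient learner which gives up consistency, along with some negative results. We know of no earlier learner which removes $k$ from the exponent while remaining consistent and conservative and conjecturing RSGs.

We show that the limit of improvement is set by integer programming. It is already visible in [10] that finding *some* RSG for the data is an integer program. A conservative learner, however, needs a *minimal* RSG, and we prove that minimality is hard even to test. We get around this by computing a particular starting grammar, from which a greedy sequence of local changes always reaches a minimal one (Section 3). The resulting update time is $k^{O(k)}n^{O(1)}$, or $2^{O(k)}n^{O(1)}$ with the integer programming algorithm of the recent preprint [4]. Section 4 gives the converse reduction and the hardness of testing minimality.

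## 2 Preliminaries

An RSG is a context-free grammar whose rules have the form $A\to a\alpha$, with $a$ a letter and $\alpha$ a sequence of nonterminals, such that $\alpha$ is determined by $a$. Its language is an *RSL*. A *sample* $R$ is a finite nonempty set of nonempty strings. Throughout, $\Sigma$ is the set of letters occurring in $R$, $k=|\Sigma|$, and $n$ is the total length of $R$. An RSL $L\supseteq R$, or an RSG generating it, is *minimal* for $R$ if there is no RSL $L'$ with $R\subseteq L'\subsetneq L$.

**Definition 1.** A *learner* receives an enumeration of an RSL $L$ and outputs a conjecture after each string. The conjectures must converge to a grammar for $L$. The learner is *proper* if all conjectures are RSGs, *consistent* if each conjecture generates the strings received so far, and *conservative* if it keeps any conjecture which generates the next string. The alphabet is not fixed in advance.

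**Definition 2 (shape).** A *shape* is a homomorphism $s:\Sigma^*\to\mathbb Z$ with $s(a)\ge-1$ for all $a\in\Sigma$. A string $w$ is an *$s$-tree* if $s(w)=-1$ and $s(x)\ge0$ for every proper prefix $x$ of $w$. The shape is *consistent* if every string of $R$ is an $s$-tree.

An $s$-tree is the prefix notation of a unique ordered tree in which the letter $a$ has $s(a)+1$ children, numbered from $0$. We identify positions of the string with nodes of the tree. The *$s$-subtree* at a position is the unique factor starting there which is an $s$-tree. Every nonempty suffix of an $s$-tree is a concatenation of $s$-subtrees. The *height* of the position after a prefix $x$ is $1+s(x)$.

Unless stated otherwise, positions and subtrees are those of strings in $R$. For $X\subseteq\Sigma$, an *$X$-position* is a position whose letter is in $X$.

**Definition 3 (slot).** Let $s$ be consistent. Its *slots* are a symbol $S$ and the pairs $(a,i)$ with $0\le i\le s(a)$. The root of a string occupies $S$, and child $i$ of an occurrence of $a$ occupies $(a,i)$. Let $F_s(Y)$ be the set of letters which occupy the slot $Y$ in $R$. The RSG $G_s$ has the slots as nonterminals, the start symbol $S$, and the rules
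$$Y\to a\,(a,0)\cdots(a,s(a))\qquad (a\in F_s(Y)).$$
We write $L_s=L(G_s)$.

Every $F_s(Y)$ is nonempty, and every letter belongs to one of these sets. Call an $s$-tree *legal* if the letter at each non-root position belongs to the set of its slot. Then $L_s$ consists of the legal trees with root in $F_s(S)$, and $R\subseteq L_s$. We use two immediate properties.

- *Replacement.* In a string of $L_s$, a subtree in the slot $Y$ can be replaced by any legal tree with root in $F_s(Y)$, and the result is in $L_s$.
- *Stack.* For a prefix $x$ of a string of $L_s$, there is a unique sequence $\alpha$ of slots with a leftmost derivation $S\stackrel{*}{\Rightarrow}x\alpha$. We call it the *$s$-stack after $x$*. If $x$ is followed by $j$ consecutive $s$-trees, their roots occupy the first $j$ slots of $\alpha$.

**Lemma 4 ([10]).** Every RSL containing $R$ contains $L_s$ for some consistent shape $s$.

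*Proof.* Let $G$ generate the language, let $a\alpha_a$ be the right side belonging to $a$, and put $s(a)=|\alpha_a|-1$. The derivations of the strings of $R$ show that $s$ is consistent. Map $S$ to the start symbol of $G$, and $(a,i)$ to nonterminal number $i$ of $\alpha_a$. This sends every rule of $G_s$ to a rule of $G$. ∎

**Definition 5.** An instance of *unary integer programming (UIP)* consists of a positive integer $B$ and linear inequalities in $x_1,\dots,x_m$ with integer coefficients. All numbers are written in unary. The question is whether the inequalities have a solution in $\mathbb N^m$ with $\sum_jx_j\le B$.

An integer program with $m$ variables and length $\ell$, even in binary, can be solved deterministically in time $m^{O(m)}\ell^{O(1)}$ [5], and by a randomized algorithm in time $(\log 2m)^{O(m)}\ell^{O(1)}$ [7]. The preprint [4] gives the deterministic bound $2^{O(m)}\ell^{O(1)}$. Our reductions do not depend on these results.

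## 3 A Learning Algorithm for RSGs

Fix a sample $R$ which has a consistent shape. In this section $r,s,t$ range over consistent shapes.

**Definition 6 (safe shape).** We say that $t$ *refines* $s$ if $L_t\subseteq L_s$ and, at every position, the $t$-subtree contains the $s$-subtree. A shape $s$ is *safe* if for every $r$ with $L_r\subseteq L_s$ there is a refinement $t$ of $s$ with $L_t\subseteq L_r$.

By Lemma 4, if $s$ is safe and has no refinement other than itself, then $L_s$ is minimal. We first find a safe shape, and then refine it in steps which preserve safety.

**Lemma 7 (size).** If $L_t\subseteq L_s$, there is a function $\sigma:\Sigma\to\mathbb Z$ such that $s(u)=-\sigma(a)$ for every $t$-subtree $u$ with root $a$. It is constant on each $F_t(Y)$ and equals $1$ on $F_t(S)$.

*Proof.* Let $u,u'$ be $t$-subtrees with roots in the same $F_t(Y)$. This includes the case of equal root letters. Replacement gives strings $xuz,xu'z\in L_t$. Both are $s$-trees, so $s(u)=s(u')$. For $Y=S$, the strings $x,z$ are empty and $s(u)=-1$. ∎

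Write $\sigma(a,i)$ for the value of $\sigma$ on $F_t(a,i)$. Splitting a $t$-subtree at its root gives
$$s(a)=\sum_{i=0}^{t(a)}\sigma(a,i)-\sigma(a).\tag{1}$$

The *area* of $s$ is the sum of the heights of all positions.

**Lemma 8.** A consistent shape of maximum area is safe.

*Proof.* Let $s$ have maximum area, and let $L_t\subseteq L_s$. We show that $t$ itself refines $s$. Put $\sigma^+=\max(\sigma,1)$ and define
$$s^+(a)=\sum_{i=0}^{t(a)}\sigma^+(a,i)-\sigma^+(a).$$
If $\sigma(a)\ge1$, then $s^+(a)\ge s(a)\ge-1$ by (1). Otherwise $\sigma^+(a)=1$, and again $s^+(a)\ge-1$. So $s^+$ is a shape. By induction, $s^+(u)=-\sigma^+(a)$ for every $t$-subtree $u$ with root $a$. In particular, $s^+(w)=-1$ for $w\in R$.

Take any position, and split the suffix starting there into $t$-subtrees, with roots $b_1,\dots,b_j$. The height of the position is $\sum_i\sigma(b_i)$ under $s$, and $\sum_i\sigma^+(b_i)$ under $s^+$. Thus no height decreases, and $s^+$ is consistent.

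Since the area of $s$ is maximum, no height increases either. Hence $\sigma(b_1)\ge1$, so the $t$-subtree at this position has negative $s$-value. Its shortest prefix of negative $s$-value is the $s$-subtree at the position. ∎

We now define the local step. The *successor* of a position is the position immediately after its $s$-subtree, if there is one. Let $E_s(a)$ be the set of letters at successors of occurrences of $a$.

Write $y\rhd_s a$ if $s(y)\ge0$ and $a\in F_s(y,s(y))$, that is, if $a$ occurs as the last child of $y$. A slot $(g,i+1)$, with $0\le i<s(g)$, *follows* $a$ if $y\rhd_s^*a$ for some $y\in F_s(g,i)$. Here $\rhd_s^*$ is the reflexive and transitive closure of $\rhd_s$.

**Definition 9 (movable set).** A set $X\subseteq\Sigma$ is *closed* for $s$ if

- (C1) every $F_s(Y)$ is contained in $X$ or disjoint from $X$, and
- (C2) $y\rhd_s a$ and $a\in X$ imply $y\in X$.

A nonempty closed set $X$ is *movable* for $s$ if every $a\in X$ satisfies

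- (M1) $a\notin F_s(S)$,
- (M2) $E_s(a)\cap X=\varnothing$, and
- (M3) $E_s(a)\subseteq F_s(Y)$ for every slot $Y$ which follows $a$.

A slot $Y$ with $F_s(Y)\subseteq X$ is called an *$X$-slot*.

A move lets each letter of $X$ take over the next subtree. Shibata, Yoshinaka and Chikayama [8] also work with changes of the derivation structure of RSGs, in order to unify equivalent grammars. Our moves may shrink the language.

**Lemma 10 (move).** If $X$ is movable for $s$, one can compute in polynomial time a refinement $s^X$ of $s$ with the following subtrees. At an $X$-position, the $s^X$-subtree is the $s$-subtree followed by the $s$-subtree at the successor. At every other position it is the $s$-subtree.

*Proof.* Every $X$-position has a successor. Otherwise it would lie on the rightmost branch, and (C2) would put the root in $X$, contrary to (M1). So the string described in the statement is defined for every position $p$. Denote it by $v_p$.

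Call a slot $(a,i+1)$ *lost* if $(a,i)$ is an $X$-slot, and call the other slots *kept*. By (M2), all $X$-slots are kept. Call $a$ *receiving* if $a\in X$ and either $a$ has no slots or its last slot is not an $X$-slot. Define $s^X(a)+1$ to be the number of kept slots of $a$, plus one if $a$ is receiving.

Let $p$ carry the letter $a$. Then $v_p$ consists of $a$, the strings $v_q$ for the children $q$ in kept slots, and, if $a$ is receiving, the string $v_{p'}$ for the successor $p'$. Indeed, a child in a lost slot is included in the string of its left sibling. If the last child is an $X$-position, then $a\in X$, and the string of that child includes the subtree at $p'$.

By induction on length, every $v_p$ is an $s^X$-tree. By (M1), $s^X$ is consistent. Its slots are the kept slots, with their old sets of letters, and a new last slot with the set $E_s(a)$ for each receiving $a$.

It remains to prove $L_{s^X}\subseteq L_s$. By (M1), this follows from two claims about a legal $s^X$-tree $v$ with root $a$.

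- If $a\notin X$, then $v$ is a legal $s$-tree.
- If $a\in X$, then $v=uu'$ for legal $s$-trees $u,u'$, where the root of $u'$ lies in $E_s(b)$ for some $b\in X$ with $a\rhd_s^*b$.

We prove both by induction, applying the hypothesis to the children of the root. A child outside $X$ is a legal $s$-tree. A child in an old $X$-slot $(a,i)$ splits into two trees, with an associated letter $b$.

If $i<s(a)$, the lost slot $(a,i+1)$ follows $b$, so by (M3) the second tree fills it legally. If $i=s(a)$, then $a\in X$ and $a\rhd_s^*b$, so the second tree serves as $u'$. Finally, if $a$ is receiving, the child in the new slot is outside $X$ by (M2), and it serves as $u'$ with $b=a$. ∎

The order of the moves matters.

**Example 11.** Let $R=\{gaec,\ gbed\}$. The shape of maximum area has $s(g)=2$ and value $-1$ on the other letters, so $L_s=g\{a,b\}e\{c,d\}$. Both $\{a,b\}$ and $\{e\}$ are movable. Moving $\{a,b\}$ twice gives the language $R$. If we move $\{e\}$ first, we can then move $\{a,b\}$ only once, and we end with all four strings.

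We will therefore prefer sets which occur at a large height. For nonempty $X\subseteq\Sigma$, let $\lambda_s(X)$ be the least height of an $X$-position under $s$.

To justify this choice we examine an arbitrary refinement $t$ of $s$, with $\sigma$ as in Lemma 7. A $t$-subtree contains the $s$-subtree at each of its positions. Hence a $t$-subtree with root $a$ is a concatenation of $\sigma(a)\ge1$ $s$-subtrees. We call them its *blocks* and number them from $0$. A position is *covered* if it is the root of a block of positive number in some $t$-subtree.

**Lemma 12.** Let $t$ refine $s$.

(a) Let $A\subseteq\Sigma$ satisfy (C1) for $s$, and let $u,u'$ be $t$-subtrees with roots in the same $F_t(Y)$. Then block $j$ of $u$ has its root in $A$ iff block $j$ of $u'$ does.

(b) If $p$ is the last $s$-child of $q$, then every block $j\ge1$ of the $t$-subtree at $p$ is also block $j$ of the $t$-subtree at $q$.

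(c) If $p$ is not covered, then it has the same parent, if any, under $s$ and $t$. Moreover, its $s$-slot and its $t$-slot are occupied by exactly the same positions.

(d) If $\sigma(a)\ge2$, then $a$ satisfies (M3) for $s$.

*Proof.* (a) Replacement gives $xuz,xu'z\in L_t\subseteq L_s$. In both strings, the root of block $j$ occupies slot number $j$ of the $s$-stack after $x$. Now apply (C1).

(b) The $t$-subtree at $q$ contains $p$, and hence the $t$-subtree at $p$. The blocks numbered $0$ in these two subtrees end at the same place.

(c) This is clear for the root of a string. Otherwise let $p$ occupy the $t$-slot $(g,j)$, and put $i=\sum_{l<j}\sigma(g,l)$. At every occurrence of $g$, the string between $g$ and its $t$-child $j$ consists of exactly $i$ $s$-trees. If $i>s(g)$, then $p$ is the root of block $i-s(g)\ge1$ of its $t$-parent, which is excluded. Hence $i\le s(g)$, and at every occurrence of $g$ the $t$-child $j$ is the $s$-child $i$.

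(d) Let $Y=(g,i+1)$, where $y_1\in F_s(g,i)$ and $y_1\rhd_s\cdots\rhd_s y_l=a$. For each $j$ we find a string of $L_t$ with a prefix $x_jy_j$, such that $Y$ is the second slot of the $s$-stack after $x_j$. For $j=1$, a string of $R$ will do.

Given the string for $j<l$, choose an occurrence of $y_j$ in $R$ whose last $s$-child is $y_{j+1}$. Substitute its $t$-subtree for the $t$-subtree starting after $x_j$. The inserted string contains that child. Let $x_{j+1}$ be the prefix before it. The $s$-stacks after $x_j$ and $x_{j+1}$ differ at most in their first slots, as required.

Finally, let $b\in E_s(a)$. After $x_l$, substitute the $t$-subtree at an occurrence of $a$ whose successor carries $b$. Since $\sigma(a)\ge2$, the inserted string contains this successor. We obtain a string of $L_t\subseteq L_s$ in which $b$ occupies $Y$. So $b\in F_s(Y)$. ∎

The next lemma extracts a single move from an arbitrary refinement.

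**Lemma 13.** Let $t$ refine $s$, and let $A$ satisfy (C1) for $s$. If some $A$-position is covered, then some set $X$ is movable for $s$ and has $\lambda_s(X)>\lambda_s(A)$.

*Proof.* Let $\delta(a)$ be the largest $j\ge1$ such that block $j$ of a $t$-subtree with root $a$ has its root in $A$. Put $\delta(a)=0$ if there is no such $j$. By Lemma 12(a), this does not depend on the choice of the subtree, and $\delta$ is constant on each $F_t(Y)$. Put
$$J=\max_a\delta(a)\ge1,\qquad X=\{a\mid\delta(a)=J\}.$$

No $X$-position is covered. For suppose that one is the root of block $j\ge1$ of a $t$-subtree with root $g$. Its own block $J$ is then block $j+J$ of that subtree. This gives $\delta(g)>J$, a contradiction.

By Lemma 12(c), every set $F_s(Y)$ which meets $X$ is therefore also the set of a $t$-slot. Since $\delta$ is constant on it, (C1) holds. Lemma 12(b) gives (C2).

On $X$ we have $\sigma\ge2$. This gives (M1) by Lemma 7, and (M3) by Lemma 12(d). It also shows that the successor of an $X$-position is covered. So that successor is not an $X$-position, which is (M2).

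Finally, each $X$-position of height $h$ is followed by an $A$-position of height $h-J$, namely the root of its block $J$. Hence $\lambda_s(X)\ge\lambda_s(A)+J$. ∎

Call a movable set *best* if it maximizes $\lambda_s$ among the movable sets and has no nonempty proper closed subset.

Let $\mathrm{cl}(a)$ be the least closed set containing $a$. A nonempty closed subset of a movable set is movable, and its value of $\lambda_s$ is at least as large. So it suffices to inspect the $k$ sets $\mathrm{cl}(a)$. Among those which are movable, take one with the largest $\lambda_s$, breaking ties by smallest cardinality. This finds a best set in polynomial time whenever a movable set exists.

**Lemma 14.** If $s$ is safe and $X$ is a best set for $s$, then $s^X$ is safe.

*Proof.* Let $L_r\subseteq L_{s^X}$. Since $s$ is safe and $L_{s^X}\subseteq L_s$, there is a refinement $t$ of $s$ with $L_t\subseteq L_r$.

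By Lemma 13 and the choice of $X$, no $X$-position is covered. By Lemma 12(c), the $s$-slots and the $t$-slots whose sets meet $X$ correspond one to one, with the same occupants. In particular, $X$ satisfies (C1) for $t$, and $\sigma$ is constant on each $X$-slot of $s$. Together with Lemma 12(b), this shows that
$$X'=\{a\in X\mid\sigma(a)\ge2\}$$
is closed for $s$. Thus $X'=X$ or $X'=\varnothing$.

If $X'=X$, every $t$-subtree contains the $s^X$-subtree at the same position. Then $t$ refines $s^X$, and we are done.

Suppose that $X'=\varnothing$. We show that $X$ is movable for $t$. At $X$-positions the $s$-subtrees and $t$-subtrees coincide, so $E_t(a)=E_s(a)$ for $a\in X$. Hence (M1) and (M2) hold for $t$.

Let $p$ be an $X$-position and $q$ its parent, which is the same under both shapes. If $p$ is the last $t$-child of $q$, it is also the last $s$-child, because the $t$-subtree at $q$ contains the $s$-subtree at $q$. Conversely, if $p$ is the last $s$-child, then $q$ is an $X$-position. Its two subtrees coincide, so $p$ is the last $t$-child. Therefore
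$$y\rhd_t a\iff y\rhd_s a\qquad(a\in X),$$
and (C2) holds for $t$.

If $p$ is not a last child, its next sibling is the same under both shapes. So if a non-last $X$-slot $(g,j)$ of $t$ corresponds to the slot $(g,i)$ of $s$, then $F_t(g,j+1)=F_s(g,i+1)$. Consequently, every $t$-slot following a letter $a\in X$ has the same set as some $s$-slot following $a$. This proves (M3) for $t$.

Lemma 10 now gives a shape $t^X$ with
$$L_{t^X}\subseteq L_t\subseteq L_r\subseteq L_{s^X}.$$
By the description of subtrees in that lemma, each $t^X$-subtree contains the $s^X$-subtree at the same position. So $t^X$ is the required refinement of $s^X$. ∎

> **Algorithm; Learning RSGs by Moves**
> **Input** the sample $R$ and the previous conjecture $G$, if any;
> **if** $G$ generates the new string **then** output $G$ and **halt**; **fi**
> find a consistent shape $s$ of maximum area;
> **while** some set is movable for $s$ **do**
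> &emsp;find a best set $X$ and let $s:=s^X$;
> **od**
> output $G_s$ and **halt**;
> **End Algorithm**

Figure 1: A Learning Algorithm without Enumeration of Shapes

**Theorem 15.** The algorithm in Figure 1 is a proper, consistent and conservative learner for RSGs, and each new conjecture is minimal for $R$. An update takes $n^{O(1)}$ steps, apart from solving one integer program with $k$ variables and unary length $n^{O(1)}$.

Consequently, if UIP with $m$ variables and length $\ell$ is decidable in time $f(m)\ell^{O(1)}$, then updates can be done in time $f(k)n^{O(1)}$. The constants in the exponents are independent of $k$.

*Proof.* Use the variables $x_a=s(a)+1\in\mathbb N$. Consistency is a system of $O(n)$ linear constraints with coefficients $O(n)$, and it implies $\sum_ax_a\le n$. The area is an affine function with coefficients $O(n^2)$. Binary search, first on the area and then on each variable, finds an optimum by polynomially many UIP tests with $k$ variables.

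A move shortens no subtree, and it lengthens the subtrees at all occurrences of some letter. So there are at most $kn$ moves, each taking polynomial time.

By Lemmas 8 and 14, the final shape $s$ is safe. Let $t$ refine it. Since no set is movable, Lemma 13 with $A=\Sigma$ shows that no position is covered. Thus $\sigma=1$ everywhere, and $t=s$ by (1). Hence $L_s$ is minimal.

The algorithm is clearly proper, consistent and conservative. Convergence follows as in [10], by the minimal-language argument which goes back to Angluin [1]. Once all letters of the target $L$ have appeared, only finitely many shapes remain, and each allows only finitely many grammars. An abandoned conjecture misses a sample string and never returns. So the conjectures converge to some $G$ with $L\subseteq L(G)$. As $G$ is minimal for a subset of $L$, we have $L(G)=L$. ∎

## 4 Lower Bounds

NP-hardness results for consistent learning over unbounded alphabets are familiar; see Costa Florêncio [2] for categorial grammars, and compare the discussion of very simple grammars in [11]. To match Theorem 15 we need a reduction which preserves the number of variables. The following one spends no letters on the inequalities, however many there are.

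**Theorem 16.** Let $f$ be nondecreasing and time-constructible. If RSGs have a proper and consistent learner with update time $f(k)n^{O(1)}$, then UIP with $m$ variables and length $\ell$ is decidable in time $f(m+2)\ell^{O(1)}$.

*Proof.* Introduce a slack variable $x_0$, so that the bound becomes $\sum_{j=0}^mx_j=B$. Use the letters $c,a_0,\dots,a_m$, and write $x_j=s(a_j)$. Put into $R$ the string $c$ and the strings
$$a_ja_{j+1}\cdots a_{j+m}\,c^{B+1}\qquad(0\le j\le m),$$
with indices modulo $m+1$. These are all $s$-trees iff $s(c)=-1$, all $x_j\ge0$, and $\sum_jx_j=B$.

Consider an inequality $\sum_{j=0}^m\alpha_jx_j\ge\beta$, where $\alpha_0=0$. Let $C=\max(1,|\beta|,\max_j|\alpha_j|)$, and add the string
$$a_0^{C+\alpha_0}\cdots a_m^{C+\alpha_m}\;c^{CB+\beta}\;a_0^{C-\alpha_0}\cdots a_m^{C-\alpha_m}\;c^{CB-\beta+1}.$$
Under the preceding conditions its value is $-1$. The values of its prefixes decrease only along the two runs of $c$. So it is an $s$-tree iff the value at the end of the first run is nonnegative. That value is $\sum_j\alpha_jx_j-\beta$.

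Thus the consistent shapes of $R$ are exactly the solutions, and $R$ has polynomial length. Give its strings to the learner one at a time, and reject if the time bound is exceeded. Otherwise read the shape off the last conjecture, and accept iff this yields a consistent shape.

If there is a solution $s$, the strings begin an enumeration of $L_s$. The learner then finishes in time with an RSG generating all of $R$, and we accept. If there is no solution, we cannot accept. ∎

A 3-CNF formula with $m$ variables is a UIP instance with $m$ variables, which gives the following.

**Corollary 17.** Unless $\mathrm P=\mathrm{NP}$, no proper and consistent learner for RSGs has update time polynomial in both $k$ and $n$. For $0<\epsilon<1$, such a learner with update time $2^{O(k^{1-\epsilon})}n^{O(1)}$ would decide 3-SAT with $m$ variables and length $\ell$ in time $2^{O(m^{1-\epsilon})}\ell^{O(1)}$.

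The latter would refute the Weak Exponential Time Hypothesis discussed in [6].

The method of [10] accomplishes more than learning. In time $n^{k+O(1)}$ it can decide whether a given $G_s$ is minimal, and it can take negative examples into account. We now show that the speed-up of Theorem 15 extends to neither task, unless $\mathrm{FPT}=\mathrm W[1]$.

**Theorem 18.** The following problems are W[1]-hard with parameter $k$.

1. Given $R$ and a consistent shape $s$, decide whether $L_s$ fails to be minimal for $R$.
2. Given $R$ and two further strings, decide whether some RSL contains $R$ and neither of the two strings.

Hence, unless $\mathrm{FPT}=\mathrm W[1]$, neither can be solved in time $f(k)n^{O(1)}$ for any computable $f$.

*Proof.* We reduce from the problem of deciding whether a simple graph has a clique of size $m$, which is W[1]-hard with parameter $m$ [3]. Let the vertices be $0,\dots,N-1$, where $N\ge m\ge2$, and put $B=mN$.

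An *assignment* is a vector $x=(x_0,\dots,x_m)\in\mathbb N^{m+1}$ with sum $B$. A *test* is a pair $(\gamma,D)$ with $\gamma\in\{0,\dots,N\}^{m+1}$ and $D\subseteq\mathbb N$. The assignment passes it if $\gamma\cdot x\in D$. We use the tests
$$x_j\in\{0,\dots,N-1\}\qquad(1\le j\le m),$$
$$x_i+Nx_j\in\{u+Nv\mid u\text{ and }v\text{ are adjacent}\}\qquad(1\le i<j\le m).$$
Some assignment passes all tests iff the graph has a clique of size $m$.

*The sample.* The $m+7$ letters are $a_0,\dots,a_m,c,d,e,g,h,z$. The sample contains
$$gce,\qquad gde,\qquad ghcce,\qquad ghzce,\tag{2}$$
$$g\,a_j^2a_{j+1}^2\cdots a_{j+m}^2\;cdd\;c^{2B-2}\,e\qquad(0\le j\le m),\tag{3}$$
with indices modulo $m+1$. For every test $(\gamma,D)$, it also contains
$$g\;a_0^{N-\gamma_0}\cdots a_m^{N-\gamma_m}\;h\;a_0^{\gamma_0}\cdots a_m^{\gamma_m}\;c\,b_0b_1\cdots b_{NB}\;e,\tag{4}$$
where $b_i=c$ if $i\in D$, and $b_i=d$ otherwise. The total length is $O(m^3N^2)$.

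*The consistent shapes.* Let $t$ be consistent, and put $\eta=t(g)$. Since $e$ ends a string, $t(e)=-1$. The strings (2) give
$$t(h)=\eta,\qquad t(c)=t(d)=t(z)=-\eta,\qquad \eta\in\{0,1\}.$$
The strings (3) give $\sum_jt(a_j)=\eta B$, and their prefixes $ga_j^2$ give $t(a_j)\ge0$.

For $\eta=0$ there is just one shape. It has value $0$ on every letter except $e$, and we call it $s$. For $\eta=1$ there is one shape $t_x$ for each assignment $x$, with $t_x(a_j)=x_j$. All these shapes are consistent, because every sample string has value $-1$ and its letters of nonnegative value precede those of negative value.

*The language of $s$.* The language $L_s$ consists of the strings which begin with $g$, end with $e$, and have all their factors of length two occurring in $R$. In particular,
$$gcce\in L_s,\qquad ghzde\notin L_s.$$

*The language of $t=t_x$.* The string $gcce$ is not a $t$-tree, so it is not in $L_t$. In (4), the first subtree below $h$ consists of $a_0^{\gamma_0}\cdots a_m^{\gamma_m}$ and the next $\gamma\cdot x+1$ letters. So the second child of $h$ is $b_{\gamma\cdot x}$. Together with (2), this gives
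$$F_t(h,1)=\begin{cases}\{c\}&\text{if $x$ passes all tests,}\\ \{c,d\}&\text{otherwise.}\end{cases}$$
If $x$ fails a test, replacement in $ghzce$ gives $ghzde\in L_t$. So $L_t\not\subseteq L_s$.

Suppose that $x$ passes all tests. Under $t$, the letter $g$ occupies only $S$, the letter $e$ only $(g,1)$, and the letter $z$ only $(h,0)$. Also $F_t(S)=\{g\}$ and $F_t(g,1)=\{e\}$, and slots of positive index contain only $c,d,e$. So a string of $L_t$ begins with $g$ and has its only $e$ at the end. Its factors of length two are of three kinds.

- A letter of nonnegative value is followed by a letter of its slot $0$. Such a pair occurs in $R$ by definition.
- The letter $z$ is followed by a letter of $F_t(h,1)=\{c\}$, and $zc$ occurs in (2).
- The letter $c$ or $d$ is followed by a letter in a slot of positive index, hence by $c$, $d$ or $e$. All six pairs occur in (2) and (3).

Therefore $L_t\subsetneq L_s$, and $L_t$ contains neither $gcce$ nor $ghzde$.

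By Lemma 4, both problems need only be checked on the languages of consistent shapes. Hence the graph has a clique of size $m$ iff $L_s$ is not minimal for $R$, and also iff some RSL contains $R$ and avoids $gcce$ and $ghzde$. ∎

## 5 Further Discussions

Theorems 15 and 16 show that the best update time for proper, consistent and conservative learning of RSGs is that of unary integer programming, up to polynomial factors and two letters. Theorem 16 does not use conservatism, so within this precision conservatism adds nothing to the cost of proper and consistent learning. The lower bound says nothing about learners which are inconsistent or which conjecture grammars outside the class.

Our algorithm does not settle the corresponding question for very simple grammars. In such a grammar, two slots which share a letter must be merged into one nonterminal, and we have not shown that merging the slots of a minimal RSG gives a minimal very simple grammar. We leave open whether $k$ can be removed from the exponent for consistent and conservative learners which conjecture only very simple grammars.
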